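\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\cO{{\cal O}} \def\cP{{\cal P}} \def\cA{{\cal A}} \def\cD{{\cal D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf A fast self-concordant barrier of optimal order\\ for the ordered weighted $\ell_1$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct an explicit self-concordant barrier with parameter $O(n)$ for every permutahedron in $\Re^n$, and hence for the dual ball of every ordered weighted $\ell_1$ (OWL1) norm. The bound is uniform in the weights, and its order is optimal for each choice of them. At a point of relative depth $\delta$, the value, the gradient and a Hessian-vector product cost $O(n\log(n/\delta))$ operations. After sorting and passing to partial sums, the Hessian is within a constant factor of a tridiagonal matrix. The same formula gives parameter $O(n)$ for Schur--Horn orbitopes and weighted Ky Fan norms of $n\times n$ matrices, where the standard semidefinite formulations and the universal barrier give $O(n^2)$. As applications, we solve OWL1 and weighted Ky Fan norm constrained least squares problems in $O(\sqrt n\log(n/\epsilon))$ Newton steps, and we compute the proximal mapping of a sum of overlapping OWL1 norms of total size $N$ in time $N^{3/2}$, up to logarithmic factors.
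\end{abstract}

\noindent\textbf{Keywords:} ordered weighted $\ell_1$ norm, permutahedron, weighted Ky Fan norm, self-concordant barrier, interior point method

\medskip
\noindent\textbf{AMS subject classifications:} 90C25, 90C51, 90C60

\section{Introduction}
Let $\lambda_1\ge\cdots\ge\lambda_n\ge0$ with $\lambda_1>0$, and let $|x|^\downarrow$ list the absolute values of the entries of $x\in\Re^n$ from largest to smallest. The ordered weighted $\ell_1$ (OWL1) norm and its dual norm \cite{ZF} are
\[
\kappa_\lambda(x)=\sum_{i=1}^n\lambda_i|x|^\downarrow_i,\qquad
\kappa^\circ_\lambda(y)=\max_{1\le k\le n}\frac{|y|_1^\downarrow+\cdots+|y|_k^\downarrow}{\lambda_1+\cdots+\lambda_k}.
\]
Applied to the singular values of an $n\times n$ matrix, they give the weighted Ky Fan norm and its dual \cite{Bhatia,Wu}, for which we keep the same symbols. We are interested in convex problems involving these norms. A typical one is
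\begin{equation}\label{prob:ls}
\min_x\Big\{\frac12\norm{Ax-b}^2\mid\kappa_\lambda(x)\le\tau\Big\},
\end{equation}
where $x$ is a vector or a matrix, $A$ is a linear map into $\Re^q$, $0\ne b\in\Re^q$ and $\tau>0$.

The OWL1 norm is best known as the regularizer of the SLOPE estimator \cite{Bogdan}. When $A$ is the identity, \eqref{prob:ls} is a projection, for which Zeng and Figueiredo \cite{ZF} gave a root-finding scheme and Davis \cite{Davis} an $O(n\log n)$ algorithm. Li and Li \cite{LiLi} gave a finitely terminating semismooth Newton method and found a diagonal plus low rank generalized Jacobian of the projector. Their stated purpose was to prepare fast second order methods for general OWL1 norm constrained problems, and they pointed to the lack of a convenient polyhedral description of the constraint as a difficulty. Semismooth Newton methods perform very well on related problems \cite{Luo,DFL}, but the guarantees in these works do not bound the number of Newton steps in terms of the dimension.

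Interior point methods do give such a bound. With a self-concordant barrier of parameter $\nu$ for a cone or for its dual, they need $O(\sqrt\nu\log(\nu/\epsilon))$ steps \cite{NN}. One therefore wants a barrier with a small parameter and cheap derivatives. For the $\ell_1$ norm the dual ball is a cube, and the logarithmic barrier has both properties. For general $\lambda$ the dual ball is a signed permutahedron with up to $3^n-1$ facets. The universal and entropic barriers \cite{NN,LeeYue,BE} have parameter $O(n)$, but they are defined by $n$-dimensional integrals. The usual linear programming formulations \cite{OS} have order $n^2$ inequalities. The Lee--Sidford barrier \cite{LS} lowers their parameter to $n$ times a power of $\log n$, but it still processes all the inequalities. Goemans \cite{Goemans} obtained a formulation of the permutahedron with $O(n\log n)$ inequalities from the Ajtai--Koml\'os--Szemer\'edi sorting network and proved that this size is optimal; see \cite{KP} for the signed case. This gives parameter $O(n\log n)$, and we know of no nearly linear time method for the resulting Newton systems. The gap is wider for matrices. The standard semidefinite formulations \cite{Alizadeh,BN} have parameter of order $nd$ when there are $d$ distinct weights, and the bound for the universal barrier is of order $n^2$.

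In this paper, we construct a barrier with both properties. It has parameter $O(n)$ for vectors and for matrices, with a constant independent of the weights (Theorem \ref{thm:main}), and this order is always optimal (Corollary \ref{cor:all}). It uses no auxiliary variables. Its derivatives cost nearly linear time in the vector case (Theorem \ref{thm:eval}), and its Hessian has a tridiagonal preconditioner of constant quality (Theorem \ref{thm:tri}). To our knowledge, no closed-form barrier with parameter $O(n)$ was known even for the regular permutahedron, and no barrier of any kind with parameter $O(n)$ was known for general weighted Ky Fan norms.

The construction starts from the Hardy--Littlewood--P\'olya description of majorization, in which the constraint says that one function of a real variable is nonnegative. We penalize local averages of this function on all scales, and switch each penalty off when the average is large compared with the number of weights nearby. The analysis borrows the stopping time arguments of Whitney and Calder\'on--Zygmund \cite{Stein}. We note two limitations. The absolute constants are large, and we make no claim about practical speed. Also, the explicit barrier lives on the dual ball, while the barrier for the OWL1 ball itself is obtained by conjugation. The dual barrier is enough for interior point methods, and it is the one used for the $\ell_1$ and nuclear norms in \cite{CKV}.

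Section \ref{sec:pre} collects facts on barriers and trace functions. Section \ref{sec:barrier} defines the barrier and proves the main theorem. Section \ref{sec:hess} studies its derivatives, and Section \ref{sec:ipm} gives the algorithmic consequences. Two auxiliary proofs are in the Appendix.

We write $t_+=\max\{t,0\}$ and $\ri Q$ for the relative interior of $Q$. The eigenvalues of a real symmetric matrix $Y$ are $y_1\ge\cdots\ge y_n$. Divided differences are written $f[a,b]$ and $f[a,b,c]$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O$ and $\Theta$ hide absolute constants only. Running times count operations on real numbers.

\section{Preliminaries}\label{sec:pre}
\begin{definition}[\cite{NN}]
Let $Q$ be a closed convex set, and let $F$ be a convex $C^3$ function on $\ri Q$ that tends to $+\infty$ at the relative boundary. For $z\in\ri Q$ and $h$ parallel to the affine hull of $Q$, put $\norm h_z=D^2F(z)[h,h]^{1/2}$. The function $F$ is self-concordant if $|D^3F(z)[h,h,h]|\le2\norm h_z^3$ for all such $z$ and $h$. It is a $\nu$-barrier if, in addition, $|DF(z)[h]|\le\sqrt\nu\,\norm h_z$. A $\nu$-barrier on a cone is logarithmically homogeneous if $F(tz)=F(z)-\nu\log t$ for $t>0$.
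\end{definition}

The Newton decrement of a function $f$ is $\inprod{\nabla f}{(\nabla^2f)^{-1}\nabla f}^{1/2}$. The following facts can be found in \cite[Chapter 2 and Proposition 5.1.4]{NN} and \cite[Chapter 4]{Nes}.

\begin{proposition}\label{prop:facts}
\begin{enumerate}
\item[(a)] Composing a $\nu$-barrier for $Q$ with an affine map into the affine hull of $Q$ whose range meets $\ri Q$ gives a $\nu$-barrier. Parameters add over Cartesian products. A $\nu$-barrier satisfies $\inprod{\nabla F(z)}{z'-z}\le\nu$ for $z'\in Q$.
\item[(b)] Let $F$ be self-concordant with positive definite Hessian. Then $z+h\in\ri Q$ whenever $\norm h_z<1$, and
$\inprod{\nabla F(z+h)-\nabla F(z)}h\ge\norm h_z^2/(1+\norm h_z)$ whenever $z+h\in\ri Q$. If the decrement at $z$ is $\vartheta<1$, then the minimizer $z^*$ satisfies $\norm{z^*-z}_z\le\vartheta/(1-\vartheta)$, and the decrement after a Newton step is at most $\vartheta^2/(1-\vartheta)^2$.
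\item[(c)] If $F$ is a $\nu$-barrier for a convex body $Q$, then $400(F(z/t)-2\nu\log t)$ is a logarithmically homogeneous $800\nu$-barrier for the cone generated by $Q\times\{1\}$.
\item[(d)] If $F$ is a logarithmically homogeneous $\nu$-barrier for a proper cone $K$, then $s\mapsto\sup_z\{-\inprod sz-F(z)\}$ is one for the dual cone. Moreover, $\nabla^2F(z)z=-\nabla F(z)$, $\norm z_z^2=\nu$, and $\norm e_z\le-\inprod{\nabla F(z)}e$ for $e\in K$.
\item[(e)] Let $K$ be a proper cone, $z\in{\rm int}\,K$, $p_i\in K$ and $\alpha_i,\beta_i>0$. If $z-\beta_ip_i\notin{\rm int}\,K$ for each $i$ and $z-\sum_i\alpha_ip_i\in K$, then every $\nu$-barrier for $K$ has $\nu\ge\sum_i\alpha_i/\beta_i$.
\end{enumerate}
\end{proposition}

Let $\psi$ be $C^3$ on an open interval. Then $\tr\psi(Y)$ is $C^3$ on the symmetric matrices with spectrum in that interval. Write a symmetric direction $H$ in an orthonormal eigenbasis of $Y$. By the Daleckii--Krein formulas \cite[Section 2.3]{Hiai}, the first three derivatives along $H$ are
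\begin{equation}\label{eq:DK}
\begin{gathered}
D\tr\psi=\sum_i\psi'(y_i)H_{ii},\qquad
D^2\tr\psi=\sum_{i,j}\psi'[y_i,y_j]H_{ij}^2,\\
D^3\tr\psi=2\sum_{i,j,k}\psi'[y_i,y_j,y_k]H_{ij}H_{jk}H_{ki}.
\end{gathered}
\end{equation}
Note that $\psi'[a,b]$ is the mean of $\psi''$ between $a$ and $b$. Self-concordance of spectral functions has been studied for matrix monotone $\psi'$ \cite{FT} and for matrices of order two \cite{PS}. We need the next statement, for which we know no reference. It is proved in the Appendix.

\begin{proposition}\label{prop:trace}
If $\psi''>0$ and $|\psi'''|\le2L(\psi'')^{3/2}$ on the interval for some $L>0$, then $|D^3\tr\psi|\le2L(D^2\tr\psi)^{3/2}$ for all such $Y$ and $H$.
\end{proposition}

\section{A self-concordant barrier for the dual OWL1 norm ball}\label{sec:barrier}
We first express the dual ball as a section of a set defined by majorization. We then construct a barrier for that set.

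\subsection{A reformulation of the dual norm ball}
Let $\mu_1\ge\cdots\ge\mu_n$ with $\mu_1>\mu_n$. Write $y\prec\mu$ if, for each $k$, the sum of the $k$ largest entries of $y$ is at most $\mu_1+\cdots+\mu_k$, with equality for $k=n$. The permutahedron and the Schur--Horn orbitope \cite{SSS} of $\mu$ are
\[
\cP(\mu)=\{y\in\Re^n\mid y\prec\mu\},\qquad
\cO(\mu)=\{Y=Y^T\mid(y_1,\ldots,y_n)\prec\mu\}.
\]
We identify $\cP(\mu)$ with the set of diagonal matrices in $\cO(\mu)$. Let $\bar\mu$ be the mean of the $\mu_j$. The affine hull of $\cO(\mu)$ is given by $\tr Y=n\bar\mu$, and $Y^\circ:=\bar\mu I_n$ lies in $\ri\cO(\mu)$.

\begin{proposition}\label{prop:reform}
Let $\hat\lambda=(\lambda_1,\ldots,\lambda_n,-\lambda_n,\ldots,-\lambda_1)$. For $y\in\Re^n$ and $Z\in\Re^{n\times n}$,
\[
\kappa_\lambda^\circ(y)\le1\iff(y,-y)\in\cP(\hat\lambda),\qquad
\kappa_\lambda^\circ(Z)\le1\iff\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}\in\cO(\hat\lambda).
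\]
\end{proposition}
\begin{proof}
For $k\le n$, the $k$ largest entries of $(y,-y)$ add up to $\sum_{i\le k}|y|_i^\downarrow$, and so do the $2n-k$ largest. The same holds for $\hat\lambda$. The eigenvalues of the block matrix are the singular values of $Z$ and their negatives.
\end{proof}

It is therefore enough to treat $\cO(\mu)$. After the substitution $Y\mapsto(Y-\mu_nI_n)/(\mu_1-\mu_n)$ we may assume that $\mu_1=1$ and $\mu_n=0$. We call the $\mu_j$ the \emph{weights} and define
\[
g_Y(t)=\sum_{j=1}^n(\mu_j-t)_+-\sum_{i=1}^n(y_i-t)_+,\qquad t\in\Re.
\]
A matrix of trace $n\bar\mu$ lies in $\cO(\mu)$ if and only if $g_Y\ge0$ \cite[Chapter 4]{MOA}. In that case $g_Y$ vanishes outside $(0,1)$. For fixed $t$, the value $g_Y(t)$ is concave in $Y$. For fixed $Y$, the function $g_Y$ is piecewise affine, and its slope rises by one at each weight and falls by one at each eigenvalue. Weights and eigenvalues are always counted with multiplicity.

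We measure depth by the sets $\cO_\delta=\delta Y^\circ+(1-\delta)\cO(\mu)$, $0<\delta\le1$, whose relative interiors cover $\ri\cO(\mu)$. The function $g_{Y^\circ}$ equals $\sum_j(\mu_j-t)_+$ for $t\ge\bar\mu$ and $\sum_j(t-\mu_j)_+$ for $t\le\bar\mu$. Also $1/n\le\bar\mu\le1-1/n$. Hence every $Y\in\cO_\delta$ satisfies
\begin{equation}\label{eq:depth}
\delta/n\le y_i\le1-\delta/n,\qquad g_Y(t)\ge\delta\min\{t,1-t\}\quad\forall\,t\in[0,1].
\end{equation}

\subsection{A multiscale barrier for $\cO(\mu)$}
A \emph{cell} of level $\ell\ge0$ is an interval $I=[k8^{-\ell},(k+1)8^{-\ell}]\subseteq[0,1]$ with $k$ an integer. Let $c_I$ be its midpoint and $r_I$ its length. Its \emph{parent} $I^+$ is the cell of level $\ell-1$ that contains it, and the root $[0,1]$ is its own parent. Put
\[
U_I=[c_I-r_I,c_I+r_I],\qquad V_I=[c_I-3r_I,c_I+3r_I],\qquad m_I=\#\{j\mid\mu_j\in V_I\}.
\]
Then $U_I\subseteq U_{I^+}$ and $m_I\le m_{I^+}$. Let $\cD$ be the set of cells with $m_I\ge1$. None of these objects depends on $Y$.

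Let $\eta(s)=\frac{15}{16}(1-s^2)_+^2$, a $C^1$ probability density supported on $[-1,1]$. Define
\[
\varphi_I(v)=\int\Big(\frac{v-c_I}{r_I}-s\Big)_+\eta(s)\,ds,\qquad
\xi_I(Y)=\sum_j\varphi_I(\mu_j)-\tr\varphi_I(Y).
\]
The function $\varphi_I$ is a convex $C^3$ piecewise polynomial with $\varphi_I''(v)=r_I^{-2}\eta((v-c_I)/r_I)$. It is zero to the left of $U_I$ and equals $(v-c_I)/r_I$ to the right. Moreover,
\begin{equation}\label{eq:avg}
r_I\xi_I(Y)=\int g_Y(c_I+r_Is)\,\eta(s)\,ds
\end{equation}
is an average of $g_Y$ over $U_I$. In particular, $\xi_I\ge0$ on $\cO(\mu)$. We also need the truncated logarithm
\[
\chi(s)=\begin{cases}-\log s-(1-s)-\frac12(1-s)^2-\frac13(1-s)^3,&0<s\le1,\\0,&s\ge1,\end{cases}
\]
which is nonnegative, nonincreasing, convex and $C^3$. The barrier is
\begin{equation}\label{eq:Phi}
\boxed{\ \Phi_\mu(Y)=\sum_{I\in\cD}\big[\theta_I(\xi_I(Y))-\theta_I(\xi_I(Y^\circ))\big],\qquad
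\theta_I(\xi)=m_I\,\chi\Big(\frac{\xi+m_I}{16\,m_{I^+}}\Big).\ }
\end{equation}

\begin{lemma}\label{lem:finite}
On $\cO_\delta$, all terms of \eqref{eq:Phi} with $r_I\le\delta^2/(32n^2)$ vanish. Hence $\Phi_\mu$ is well defined and $C^3$ on $\ri\cO(\mu)$.
\end{lemma}
\begin{proof}
Note that $Y^\circ\in\cO_\delta$. If $U_I$ misses $[\delta/n,1-\delta/n]$, then $\varphi_I$ is affine on this interval. Since the trace is fixed, $\xi_I$ is then constant on $\cO_\delta$. Otherwise $U_I\subseteq[\delta/(2n),1-\delta/(2n)]$. By \eqref{eq:depth} and \eqref{eq:avg}, $\xi_I\ge\delta^2/(2nr_I)\ge16n$ on $\cO_\delta$, so $\theta_I(\xi_I)=0$ there.
\end{proof}

\subsubsection{Active cells and the local scale}
Let $n_I$ be the number of eigenvalues of $Y$ in $U_I$. The following inequality of Harnack type is the basis of all our estimates.

\begin{lemma}\label{lem:harnack}
For every $Y\in\cO(\mu)$ and every cell $I$,
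\[
\max\{\xi_I(Y),n_I\}\le\frac2{r_I}\min_{U_I}g_Y+3m_I.
\]
\end{lemma}
\begin{proof}
We drop the index $I$. For each weight in $V$, take the tent function on $V$ that vanishes at both endpoints and whose slope falls by one at that weight. For a weight at an endpoint, take the zero function. Each tent has values in $[0,3r/2]$. Let $f$ be the sum of $g_Y$ and these $m$ tents. Then $f$ is nonnegative and concave on $V$, and its slope falls by one at each eigenvalue in the interior of $V$.

Every point of $U$ is at distance between $2r$ and $4r$ from each endpoint of $V$. Concavity and nonnegativity therefore give $f(t)\le2f(t')$ for $t,t'\in U$. Thus $\max_Uf\le2\min_Ug_Y+3rm$. By \eqref{eq:avg}, $\xi\le\max_Uf/r$. Finally, the left derivative of $f$ at $c-r$ is at most $f(c-r)/(2r)$, and the right derivative at $c+r$ is at least $-f(c+r)/(2r)$. Their difference is the number of eigenvalues in $U$, which is therefore also at most $\max_Uf/r$.
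\end{proof}

Now fix $Y\in\ri\cO(\mu)$, and put $a_I=\xi_I(Y)+m_I$ and $s_I=a_I/(16m_{I^+})$. We call $I\in\cD$ \emph{active} if $s_I<1$, and \emph{tight} if $\max\{\xi_I(Y),n_I\}\le7m_I$. Let $\cA$ be the set of active cells. We write $\theta_I',\theta_I'',\theta_I'''$ for the derivatives of $\theta_I$ at $\xi_I(Y)$. They vanish unless $I$ is active, in which case
\begin{equation}\label{eq:theta}
\theta_I'=-\frac{m_I}{a_I}(1-s_I)^3,\quad
\theta_I''=\frac{m_I}{a_I^2}(1-s_I)^2(1+2s_I),\quad
\theta_I'''=-\frac{2m_I}{a_I^3}(1-s_I^3).
\end{equation}
Since $a_I\ge m_I\ge1$, we have $|\theta_I'|\le1$ and $0\le\theta_I''\le m_I/a_I^2\le1/a_I$. If $s_I\le1/2$, then $\theta_I''\ge m_I/(2a_I^2)$. A tight cell $J$ has $a_J\le8m_J$ and $s_J\le1/2$. It is therefore active, and
\begin{equation}\label{eq:tight}
|\theta_J'|\ge\frac1{64},\qquad\theta_J''\ge\frac1{128\,m_J}.
\end{equation}

\begin{lemma}\label{lem:parent}
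The root is tight, and so is every cell that strictly contains an active cell.
\end{lemma}
\begin{proof}
For the root, apply Lemma \ref{lem:harnack} with $g_Y(0)=0$. Let $I$ be any other active cell and let $J=I^+$. By \eqref{eq:avg}, $\min_{U_J}g_Y\le r_I\xi_I<16r_Im_J=2r_Jm_J$. Lemma \ref{lem:harnack} shows that $J$ is tight. As $J$ is then active, the argument can be repeated.
\end{proof}

By \eqref{eq:depth} and \eqref{eq:avg}, a compact subinterval of $(0,1)$ meets $U_I$ for only finitely many $I\in\cA$. For $t\in(0,1)$ we can thus define the positive \emph{local scale} $\rho$ and the $C^1$ function $w$ by
\[
\rho(t)=\inf_{I\in\cA}\big(r_I+|t-c_I|\big),\qquad
w(t)=\sum_{I\in\cA}|\theta_I'|\,\varphi_I''(t).
\]

\begin{lemma}\label{lem:scale}
For $t\in(0,1)$ and $p\in\{1,2,3\}$,
\begin{equation}\label{eq:geom}
\sum_{I\in\cA:\ |t-c_I|\le30r_I}r_I^{-p}\lesssim\rho(t)^{-p}.
\end{equation}
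Moreover, $w\asymp\sum_{I\in\cA}\varphi_I''\asymp\rho^{-2}$ and $|w'|\lesssim w^{3/2}$ on $(0,1)$.
\end{lemma}
\begin{proof}
The sum in \eqref{eq:geom} has at most $61$ cells on each level, and each of them has $r_I\ge\rho(t)/31$. A geometric series gives \eqref{eq:geom}. It follows that $w\le\sum_\cA\varphi_I''\lesssim\rho^{-2}$ and $|w'|\lesssim\rho^{-3}$.

It remains to show that $w\gtrsim\rho^{-2}$. By \eqref{eq:tight} and $\eta(3/4)>0$, it suffices to find a tight cell $J$ with $r_J\le64\rho(t)$ and $|t-c_J|\le3r_J/4$. If $8\rho(t)>1$, the root will do. Otherwise choose $I\in\cA$ with $r_I+|t-c_I|\le2\rho(t)$, and let $J$ be the smallest cell containing $I$ with $r_J\ge8\rho(t)$. Then $J\ne I$, so $J$ is tight by Lemma \ref{lem:parent}. Also $r_J<64\rho(t)$ and $|t-c_J|\le2\rho(t)+r_J/2\le3r_J/4$.
\end{proof}

\subsubsection{Self-concordance and the barrier parameter}
Fix a symmetric direction $H$ with trace zero, written in an eigenbasis of $Y$, and put $h_i=H_{ii}$. Dots denote derivatives along $H$. If $U_I$ misses $[y_n,y_1]$, then $\xi_I$ is constant near $Y$. So only finitely many active cells have a nonzero derivative of $\xi_I$.

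Let $\psi$ be a function on $(0,1)$ with $\psi''=w$, the coefficients $|\theta_I'|$ being held fixed. The chain rule and \eqref{eq:DK} give
\begin{align}
D\Phi_\mu&=\sum_{\cA}\theta_I'\dot\xi_I,\label{eq:d1}\\
\norm H_Y^2:=D^2\Phi_\mu&=\sum_\cA\theta_I''\dot\xi_I^2+D^2\tr\psi,\label{eq:d2}\\
D^3\Phi_\mu&=\sum_\cA\theta_I'''\dot\xi_I^3+3\sum_\cA\theta_I''\dot\xi_I\ddot\xi_I+D^3\tr\psi.\label{eq:d3}
\end{align}
Since $w>0$, the Hessian of $\Phi_\mu$ is positive definite. Keeping only the diagonal terms of $D^2\tr\psi$, and using \eqref{eq:tight} and Lemma \ref{lem:scale}, we obtain
\begin{equation}\label{eq:lower}
\sum_{J\ {\rm tight}}\frac{\dot\xi_J^2}{m_J}+\sum_i\frac{h_i^2}{\rho(y_i)^2}\lesssim\norm H_Y^2.
\end{equation}
Next, $\dot\xi_I=-\sum_i\varphi_I'(y_i)h_i$, and $r_I\varphi_I'$ increases from $0$ to $1$ across $U_I$. Hence
\begin{equation}\label{eq:compare}
|r_I\dot\xi_I-r_J\dot\xi_J|\le\sum_{y_i\in T}|h_i|\quad\mbox{for every interval }T\supseteq U_I\cup U_J.
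\end{equation}
When $s_I$ is close to $1$, the second derivative of $\theta_I$ is too small to control the third. The next lemma shows that the parent cell makes up for this.

\begin{lemma}\label{lem:rankone}
It holds that
\[
\sum_{I\in\cA}\frac{\dot\xi_I^2}{m_{I^+}}\lesssim\norm H_Y^2\qquad\mbox{and}\qquad
\sum_{I\in\cA}\frac{m_I\dot\xi_I^2}{a_I^2}\lesssim\norm H_Y^2.
\]
\end{lemma}
\begin{proof}
Let $I\in\cA$ and $J=I^+$. By Lemma \ref{lem:parent}, $J$ is tight, so $n_J\le7m_J$. From \eqref{eq:compare} with $T=U_J$ and the Cauchy--Schwarz inequality,
\[
\frac{\dot\xi_I^2}{m_J}\le\frac{128}{m_J}\Big(\dot\xi_J^2+\frac{n_J}{r_J^2}\sum_{y_i\in U_J}h_i^2\Big)
\lesssim\frac{\dot\xi_J^2}{m_J}+\sum_{y_i\in U_J}\frac{h_i^2}{r_J^2}.
\]
A cell is the parent of at most nine cells. Summing over $I$ and using \eqref{eq:geom} and \eqref{eq:lower} proves the first bound. For the second, if $s_I\le1/2$, then $m_I/a_I^2\le2\theta_I''$ and \eqref{eq:d2} applies. If $s_I>1/2$, then $m_I/a_I^2\le1/a_I\le1/(8m_{I^+})$ and the first bound applies.
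\end{proof}

\begin{proposition}\label{prop:third}
$|D^3\Phi_\mu|\lesssim\norm H_Y^3$.
\end{proposition}
\begin{proof}
We bound the three terms of \eqref{eq:d3}. As $m_I\ge1$, Lemma \ref{lem:rankone} gives $\gamma:=\max_\cA|\dot\xi_I|/a_I\lesssim\norm H_Y$. By \eqref{eq:theta}, the first term is at most $2\gamma\sum_\cA m_I\dot\xi_I^2/a_I^2\lesssim\norm H_Y^3$ in absolute value. The second is at most $3\gamma\sum_\cA|\ddot\xi_I|$. Since $\sum_\cA\varphi_I''\lesssim\psi''$, \eqref{eq:DK} shows that
\[
\sum_\cA|\ddot\xi_I|=\sum_\cA D^2\tr\varphi_I\lesssim D^2\tr\psi\le\norm H_Y^2.
\]
The third term is $O(\norm H_Y^3)$ by Lemma \ref{lem:scale} and Proposition \ref{prop:trace}.
\end{proof}

The sum of the coefficients $m_I$ over the active cells is infinite, so the parameter cannot be bounded term by term. Instead, we charge each cell to a much smaller one nearby whenever this is possible.

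\begin{proposition}\label{prop:first}
$|D\Phi_\mu|\lesssim\sqrt n\,\norm H_Y$.
\end{proposition}
\begin{proof}
By \eqref{eq:d1}, it suffices to bound the finite number $S=\sum_\cA|\dot\xi_I|$. Call $I\in\cA$ \emph{terminal} if there is no $J\in\cA$ with
\begin{equation}\label{eq:near}
r_J\le8^{-3}r_I,\qquad|c_J-c_I|\le29r_I.
\end{equation}
For each nonterminal $I\in\cA$, choose such a $J$. Then \eqref{eq:compare} gives
\[
|\dot\xi_I|\le\frac{r_J}{r_I}|\dot\xi_J|+\frac1{r_I}\sum_{i:\ |y_i-c_I|\le30r_I}|h_i|.
\]
A given $J$ is chosen by at most $59$ cells on each level. When we sum over $I$, the total coefficient of $|\dot\xi_J|$ is therefore at most $59\sum_{k\ge3}8^{-k}<1/2$. Absorbing these terms and using \eqref{eq:geom}, we get
\begin{equation}\label{eq:S}
S\lesssim\sum_i\frac{|h_i|}{\rho(y_i)}+\sum_{I\ {\rm terminal}}|\dot\xi_I|.
\end{equation}

Fix a weight $\mu_j$ and consider the terminal cells $I$ with $\mu_j\in V_{I^+}$. They satisfy $|\mu_j-c_I|\le28r_I$, so there are at most $57$ on each level. If two of them had $r_J\le8^{-3}r_I$, they would satisfy \eqref{eq:near}, and $I$ would not be terminal. Hence they lie on at most three levels. Summing over $j$, we find
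\[
\sum_{I\ {\rm terminal}}m_{I^+}\le171\,n.
\]
Now apply the Cauchy--Schwarz inequality to both sums in \eqref{eq:S}. By \eqref{eq:lower} and the first bound of Lemma \ref{lem:rankone}, each is $O(\sqrt n\,\norm H_Y)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C_1$ such that, for every $n\ge2$ and every nonconstant $\mu\in\Re^n$, the function $C_0\Phi_\mu$ is a $C_1n$-barrier for $\cO(\mu)$. Its restriction to diagonal matrices is a $C_1n$-barrier for $\cP(\mu)$.
\end{theorem}
\begin{proof}
Propositions \ref{prop:third} and \ref{prop:first} give the two differential inequalities once $C_0$ and $C_1$ are large enough. It remains to show that $\Phi_\mu$ tends to $+\infty$ at each relative boundary point $Z$. By convexity \cite[Theorem 7.5]{Rock}, it suffices to check this along $Y_\alpha=Y^\circ+\alpha(Z-Y^\circ)$ as $\alpha\uparrow1$.

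Suppose first that $1$ is an eigenvalue of $Z$. Since $g_{Y_\alpha}(1)=0$, Lemma \ref{lem:harnack} shows that every cell containing $1$ is tight at $Y_\alpha$. Thus $\rho(t)\le1-t$. For $H=Z-Y^\circ$ we have $h_1=1-\bar\mu$ and $1-y_1=(1-\alpha)h_1$. By \eqref{eq:lower}, the second derivative of $\Phi_\mu(Y_\alpha)$ in $\alpha$ is $\gtrsim(1-\alpha)^{-2}$, so $\Phi_\mu(Y_\alpha)\to+\infty$. The eigenvalue $0$ is treated in the same way.

Now suppose that the spectrum of $Z$ lies in the interior of a compact interval $T\subset(0,1)$. For any $Y$ with trace $n\bar\mu$ and spectrum in $T$, we have $g_Y=g_{Y^\circ}$ outside $T$, and $g_{Y^\circ}$ is positive on $(0,1)$. If $g_Z$ were positive on $T$, then $Z$ would lie in $\ri\cO(\mu)$ by continuity. So $g_Z$ has a smallest zero $t_0$ in $(0,1)$, and $t_0\in T$. The slope of $g_Z$ rises at $t_0$, so $t_0$ is a weight. By Lemma \ref{lem:harnack}, each of the infinitely many cells containing $t_0$ has $\xi_I(Z)\le3m_I$, and hence $\theta_I(\xi_I(Z))\ge\chi(1/4)>0$. The cells with $U_I\cap T=\emptyset$ contribute nothing to $\Phi_\mu(Y_\alpha)$. Among the others, only finitely many have $\theta_I(\xi_I(Y^\circ))\ne0$. As all $\theta_I$ are nonnegative, Fatou's lemma gives $\Phi_\mu(Y_\alpha)\to+\infty$.

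The last assertion follows from Proposition \ref{prop:facts}(a).
\end{proof}

Let $F_\lambda$ be the composition of $C_0\Phi_{\hat\lambda}$ with either embedding in Proposition \ref{prop:reform}. It is a $2C_1n$-barrier for the unit ball of $\kappa_\lambda^\circ$. It is an even function, so $\nabla F_\lambda(0)=0$. A point $y$ is mapped into $\cO_\delta$ exactly when $\kappa^\circ_\lambda(y)\le1-\delta$.

\begin{corollary}\label{cor:all}
For all admissible $\mu$ and $\lambda$, the optimal barrier parameter is $\Theta(n)$ for each of the following sets: $\cP(\mu)$, $\cO(\mu)$, and the unit balls and epigraphs of $\kappa_\lambda$ and $\kappa_\lambda^\circ$, on $\Re^n$ or on $\Re^{n\times n}$.
\end{corollary}
This follows from Theorem \ref{thm:main} by standard arguments, which we give in the Appendix.

\section{Gradient and Hessian of the barrier}\label{sec:hess}
\begin{theorem}\label{thm:eval}
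Let $\Diag(y)\in\cO_\delta$. On $\cP(\mu)$, the value and gradient of $\Phi_\mu$ at $y$, and the product of its Hessian with a given vector, can be computed exactly in $O(n\log(n/\delta))$ operations. For a general $Y\in\cO_\delta$, the same quantities require in addition one eigenvalue decomposition and $O(1)$ products of $n\times n$ matrices.
\end{theorem}
\begin{proof}
Sort $y$. By Lemma \ref{lem:finite} with $\delta/2$ in place of $\delta$, only $O(\log(n/\delta))$ levels contribute near $y$. We show that each level costs $O(n)$.

A level contains at most $7n$ cells of $\cD$, and their parents belong to $\cD$. So they can be listed in order from the previous level, together with the numbers $m_I$, by merging with the sorted weights. Each $y_i$ and each $\mu_j$ lies in at most three intervals $U_I$ of the level. For these pairs we evaluate $\varphi_I$ and its derivatives directly. The points to the right of $U_I$ enter $\xi_I$ only through their number and their sum, which are read from partial sums. This gives all $\xi_I$, and in the same way all $\dot\xi_I$ for a given $h$. For any coefficients $\beta_I$, the $n$ numbers $\sum_I\beta_I\varphi_I'(y_i)$ are obtained likewise from the partial sums of $\beta_I/r_I$. By \eqref{eq:d1} and \eqref{eq:d2}, up to multiples of the all-ones vector, the gradient and the Hessian-vector product have entries
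\[
-\sum_I\theta_I'\varphi_I'(y_i)\qquad\mbox{and}\qquad
w(y_i)h_i-\sum_I\theta_I''\dot\xi_I\varphi_I'(y_i).
\]

For a matrix, work in an eigenbasis. The gradient is diagonal, and the Hessian acts on the diagonal of $H$ as above. By \eqref{eq:DK} and \eqref{eq:d2}, it multiplies an off-diagonal entry $H_{ij}$ by $\psi'[y_i,y_j]$. This is a difference quotient of two entries of the gradient if $y_i\ne y_j$, and it is $w(y_i)$ otherwise.
\end{proof}

The Hessian is in general dense, but it is close to a matrix of a very simple form.

\begin{theorem}\label{thm:tri}
Let $y\in\Re^n$ satisfy $\kappa_\lambda^\circ(y)\le1-\delta$, and let $P$ be a signed permutation matrix with $Py=|y|^\downarrow$. In $O(n\log(2n/\delta))$ operations one can compute $w_i>0$ and $\omega_k\ge0$ such that the symmetric matrix $M$ defined by
\begin{equation}\label{eq:M}
\inprod h{Mh}=\sum_{i=1}^nw_i(Ph)_i^2+\sum_{k=1}^n\omega_kp_k^2,\qquad p_k=\sum_{i\le k}(Ph)_i,
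\end{equation}
satisfies $\inprod h{\nabla^2F_\lambda(y)h}\asymp\inprod h{Mh}$ for all $h$. A linear system in $M$ can be solved in $O(n)$ operations, and
\begin{equation}\label{eq:Minv}
\inprod x{M^{-1}x}=\min_{v\in\Re^n}\Big\{\sum_{i=1}^n\frac{((Px)_i-v_i)^2}{w_i}+\sum_{k=1}^n\frac{(v_k-v_{k+1})^2}{\omega_k}\Big\},
\end{equation}
where $v_{n+1}=0$ and a term with $\omega_k=0$ stands for the constraint $v_k=v_{k+1}$.
\end{theorem}
\begin{proof}
Consider first $\Phi_\mu$ at a sorted point $y\in\ri\cP(\mu)$, and a direction $h$ with partial sums $p_k$, where $p_0=p_n=0$. Let $k(I)$ be the number of $y_i$ that exceed $c_I$. As in \eqref{eq:compare}, $|r_I\dot\xi_I+p_{k(I)}|\le\sum_{y_i\in U_I}|h_i|$. Lemma \ref{lem:harnack} and \eqref{eq:avg} give $n_I\le2\xi_I+3m_I\le3a_I$, so $\theta_I''n_I\le3$. Therefore, by Lemma \ref{lem:scale},
\[
\sum_\cA\theta_I''\Big(\dot\xi_I+\frac{p_{k(I)}}{r_I}\Big)^2\le3\sum_\cA\sum_{y_i\in U_I}\frac{h_i^2}{r_I^2}\lesssim\sum_iw(y_i)h_i^2.
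\]
Together with \eqref{eq:d2} and the triangle inequality, this yields
\[
D^2\Phi_\mu\asymp\sum_iw(y_i)h_i^2+\sum_{0<k<n}\Big(\sum_{I\in\cA:\ k(I)=k}\frac{\theta_I''}{r_I^2}\Big)p_k^2.
\]
The coefficients are found by the procedure of Theorem \ref{thm:eval}.

Apply this in dimension $2n$ to the point $(y,-y)$ and the direction $(h,-h)$. After sorting, the direction is $Ph$ followed by $-Ph$ in reverse order, so its partial sums satisfy $p_{2n-k}=p_k$. Collecting equal terms gives \eqref{eq:M}. In the variables $p_k$, this form is tridiagonal and positive definite, which gives the $O(n)$ bound. Finally, $\inprod v{Ph}=\sum_k(v_k-v_{k+1})p_k$. Thus \eqref{eq:Minv} expresses the conjugate of the sum \eqref{eq:M} as the infimal convolution of the conjugates of its two parts.
\end{proof}

\begin{remark}
With $M$ as a preconditioner, a system in $\nabla^2F_\lambda(y)$ is solved to relative accuracy $\epsilon$ in the energy norm by $O(\log(1/\epsilon))$ Hessian-vector products. Formula \eqref{eq:Minv} also links the barrier to \cite{LiLi}. If all $w_i=1$ and each $\omega_k$ is $0$ or $+\infty$, its right side is the squared distance from $Px$ to a space of blockwise constant vectors. The projectors onto these spaces are the HS-Jacobians of the projection onto the monotone nonnegative cone used there.
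\end{remark}

\section{An interior point method for solving (\ref{prob:ls})}\label{sec:ipm}
We now insert the barrier into the short step method of \cite{NN}, and recover a primal point from the Newton system as in \cite{Nes12}. Let $F$ be the logarithmically homogeneous $\nu$-barrier for $K=\{(y,t)\mid\kappa_\lambda^\circ(y)\le t\}$ that Proposition \ref{prop:facts}(c) produces from $F_\lambda$. Here $\nu=O(n)$, and the dual cone of $K$ is the epigraph of $\kappa_\lambda$. For $\sigma>0$, define the self-concordant function
\[
f_\sigma(u,t)=\sigma\Big(\frac12\norm u^2-\inprod bu+\tau t\Big)+F(A^Tu,t).
\]

\medskip
\centerline{\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm {\sc Ipm}: A dual path following method for \eqref{prob:ls}}\\[5pt]
Given $\epsilon\in(0,1/2)$, start from $\sigma=1/(16\norm b^2)$, $u=0$ and $t=\nu/(\sigma\tau)$, and repeat:
\begin{description}
\item[Step 1.] Compute the Newton direction $(\Delta u,\Delta t)$ of $f_\sigma$ at $(u,t)$. Put $z=(A^Tu,t)$ and $\Delta z=(A^T\Delta u,\Delta t)$.
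\item[Step 2.] If $\sigma\ge\nu/(\epsilon\norm b^2)$, return the first block $x$ of $\big(\nabla F(z)+\nabla^2F(z)\Delta z\big)/\sigma$.
\item[Step 3.] Add $(\Delta u,\Delta t)$ to $(u,t)$, and multiply $\sigma$ by $1+1/(10\sqrt\nu)$.
\end{description}}}}
\medskip

\begin{theorem}\label{thm:ipm}
In both the vector and the matrix case, Algorithm {\sc Ipm} stops after $O(\sqrt n\log(n/\epsilon))$ iterations. It returns a feasible point of \eqref{prob:ls} whose objective value is within $\epsilon\norm b^2$ of the minimum. Each iteration solves one linear system of order $q+1$, and uses the derivatives of $F_\lambda$ at one point, whose depth is $\delta\gtrsim\epsilon/n$.
\end{theorem}
\begin{proof}
We claim that the decrement in Step 1 is at most $1/4$. At the start, $\nabla f_\sigma=(-\sigma b,0)$, so the decrement is at most $\sqrt\sigma\norm b=1/4$. A Newton step lowers it to at most $1/9$. Multiplying $\sigma$ by $1+\gamma$ increases the Hessian, and replaces the gradient by $(1+\gamma)\nabla f_\sigma$ minus $\gamma$ times the gradient of the barrier term. For $\gamma=1/(10\sqrt\nu)$, the new decrement is thus at most $(1+\gamma)/9+\gamma\sqrt\nu<0.23$. This proves the claim. The number of iterations follows from the growth of $\sigma$.

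Put $s=-(\nabla F(z)+\nabla^2F(z)\Delta z)/\sigma$, $u^+=u+\Delta u$, $t^+=t+\Delta t$ and $z^+=z+\Delta z\in K$. The Newton equations say that $s=(-x,\tau)$ and $u^+=b-Ax$. Since $\norm{\Delta z}_z\le1/4$, Proposition \ref{prop:facts}(d) gives
\begin{equation}\label{eq:dualfeas}
\sigma\inprod se\ge\tfrac34\norm e_z\qquad\forall\,e\in K.
\end{equation}
So $s$ lies in the dual cone, that is, $\kappa_\lambda(x)\le\tau$. By weak duality, the optimal value is at least $\inprod b{u^+}-\frac12\norm{u^+}^2-\tau t^+$. The objective value of $x$ exceeds this bound by
\begin{equation}\label{eq:gap}
\norm{u^+}^2-\inprod b{u^+}+\tau t^+=\inprod s{z^+}=\frac{\inprod{\nabla^2F(z)(z-\Delta z)}{z+\Delta z}}\sigma\le\frac\nu\sigma.
\end{equation}

It remains to bound the depth, which is $1$ at the start. For $e=(0,1)$, \eqref{eq:dualfeas} gives $\norm e_z\le4\sigma\tau/3$. Hence $\norm{\Delta z-e/(2\sigma\tau)}_z<1$, and $\kappa_\lambda^\circ(A^Tu^+)\le t^+-1/(2\sigma\tau)$. By \eqref{eq:gap}, $\tau t^+\le\nu/\sigma+\norm b^2/4$. So $A^Tu^+/t^+$ has depth at least $(2\nu+\sigma\norm b^2/2)^{-1}\gtrsim\epsilon/n$.
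\end{proof}

The cost of the linear system depends on $A$, as it does for the $\ell_1$ norm. In the next problem, formula \eqref{eq:Minv} makes the whole iteration nearly linear. Let $G_1,\ldots,G_m$ be nonempty subsets that cover $\{1,\ldots,n\}$ and may overlap, each with its own weight vector $\lambda^j$. Put $N=\sum_j|G_j|$, and let $x^*$ minimize
\[
\frac12\norm{x-b}^2+\sum_{j=1}^m\kappa_{\lambda^j}(x_{G_j}),\qquad x\in\Re^n.
\]

\begin{corollary}\label{cor:groups}
Let $R=\norm b+\sum_j\norm{\lambda^j}$ and $\epsilon\in(0,1/2)$. A point $x$ with $\norm{x-x^*}\le\epsilon R$ can be computed in $O(\sqrt N\log(N/\epsilon))$ iterations, each taking an expected $N\log^{O(1)}(N/\epsilon)$ operations.
\end{corollary}
\begin{proof}
Let $Q\subset\Re^N$ be the product of the dual unit balls. Let $F$ now denote the sum of the barriers $F_{\lambda^j}$, which has parameter $\nu=O(N)$. Let $E:\Re^N\to\Re^n$ add up the blocks in their coordinates. Then $x^*=b-Ey^*$, where $y^*$ minimizes $\frac12\norm{b-Ey}^2$ on $Q$. Since $\norm{Ey}\le R$ on $Q$, Proposition \ref{prop:facts}(b) gives $\norm{Eh}\le R\norm h_y$ for all interior $y$ and all $h$, with the local norm taken for $F$.

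Follow the path of $f_\sigma(y)=\frac\sigma2\norm{b-Ey}^2+F(y)$ as above, from $y=0$ and $\sigma=1/(4R^2)$, where the decrement is at most $1/4$. A small constant relative error in the Newton direction changes the next decrement by a proportionally small amount. Since $0.23<1/4$, such errors are allowed. The minimizer $y_\sigma$ of $f_\sigma$ has objective gap at most $\nu/\sigma$, so $\norm{E(y_\sigma-y^*)}^2\le2\nu/\sigma$. Also $\sigma\norm{E(y-y_\sigma)}^2\le1/9$ by Proposition \ref{prop:facts}(b). We may therefore return $b-Ey$ once $\sigma R^2\ge4\nu/\epsilon^2$.

To bound the depth of an iterate, let $a=\norm y_y$. Proposition \ref{prop:facts}(b) and $\nabla F(0)=0$ give
\[
a-1\le\inprod{\nabla F(y)}y=\inprod{\nabla f_\sigma(y)}y+\sigma\inprod{b-Ey}{Ey}\le\tfrac14(a+\sqrt\sigma R)+\sigma R^2.
\]
Thus $a=O(N/\epsilon^2)$. If $y\ne0$, then $(1+1/a)y\in Q$. So every block has depth $\delta\gtrsim\epsilon^2/N$, and Theorems \ref{thm:eval} and \ref{thm:tri} apply at total cost $O(N\log(N/\epsilon))$.

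Let $M$ be the block diagonal matrix given by Theorem \ref{thm:tri}. Then $M'=M+\sigma E^TE$ is within a constant factor of $\nabla^2f_\sigma$. By preconditioned Richardson iteration, it suffices to solve $O(1)$ systems $M'h=d$ to constant relative accuracy in the energy norm. Put $T=EM^{-1}E^T$ and $S=\sigma^{-1}I_n+T$, and note that $\norm T\lesssim R^2$. The solution is $h=M^{-1}(d-E^T\zeta)$, where $S\zeta=EM^{-1}d$. An error $e$ in $\zeta$ causes an error in $h$ of squared $M'$-norm $\inprod e{(T+\sigma T^2)e}\le\sigma\norm T\inprod e{Se}$. Moreover,
\[
\inprod\zeta{S\zeta}\le\inprod d{M^{-1}d}\le(1+\sigma\norm T)\inprod h{M'h}.
\]
Hence the relative error grows by a factor $O(N/\epsilon^2)$ at most. By \eqref{eq:Minv}, after merging the variables tied by $\omega_k=0$, the matrix $S$ is a Schur complement of a symmetric diagonally dominant matrix with $O(N)$ nonzero entries. The solver of Spielman and Teng \cite{ST} treats such a matrix to relative accuracy $\epsilon'$ in the energy norm in an expected $O(N\log^{O(1)}N\log(1/\epsilon'))$ operations. This completes the proof.
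\end{proof}

\section{Conclusion}
We have given an explicit barrier of optimal order for permutahedra, Schur--Horn orbitopes and the dual balls of the OWL1 and weighted Ky Fan norms. With it, path following has the same iteration bound for arbitrary weights as for the $\ell_1$ and nuclear norms, and in the vector case the derivatives cost nearly linear time. We leave open whether the constants can be made small enough for practical use, and whether the conjugate barrier for the OWL1 ball can also be evaluated in nearly linear time.

\section{Appendix}
\noindent{\bf Proof of Proposition \ref{prop:trace}}:
After multiplying $\psi$ by $L^2$, we may assume that $L=1$. Put $f=\psi'$, so that $(f')^{-1/2}$ is $1$-Lipschitz. We first show that
\begin{equation}\label{eq:dd}
f[a,b,c]^2\le f[a,b]\,f[b,c]\,f[a,c].
\end{equation}
By symmetry and continuity, assume that $a<b<c$. Replacing $f(t)$ by $\gamma f(\gamma t)$ with $\gamma>0$ preserves both the hypothesis and the claim, so we may also assume that $f'(b)=1$. Define
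\[
\alpha=\frac1{b-a},\quad\beta=\frac1{c-b},\quad\alpha'=\frac1{f(b)-f(a)},\quad\beta'=\frac1{f(c)-f(b)}.
\]
We have $f'(b+s)\ge(1+|s|)^{-2}$, and $f'(b+s)\le(1-|s|)^{-2}$ when $|s|<1$. Integration gives $\alpha'\le\alpha+1$, and $\alpha'\ge\alpha-1$ if $\alpha>1$. The latter bound is trivial if $\alpha\le1$. So $|\alpha'-\alpha|\le1$, and likewise $|\beta'-\beta|\le1$. The identities
\[
\alpha'\beta-\alpha\beta'=(\alpha'-\alpha)\beta-\alpha(\beta'-\beta)=(\alpha'-\alpha)\beta'-\alpha'(\beta'-\beta)
\]
then show that $(\alpha'\beta-\alpha\beta')^2\le(\alpha+\beta)(\alpha'+\beta')$. This is \eqref{eq:dd}, because
\[
f[a,b,c]=\frac{\alpha\beta}{\alpha'\beta'}\cdot\frac{\alpha'\beta-\alpha\beta'}{\alpha+\beta},\qquad
f[a,b]\,f[b,c]\,f[a,c]=\Big(\frac{\alpha\beta}{\alpha'\beta'}\Big)^2\,\frac{\alpha'+\beta'}{\alpha+\beta}.
\]
Let $W$ be the symmetric matrix with entries $f[y_i,y_j]^{1/2}|H_{ij}|$. By \eqref{eq:DK} and \eqref{eq:dd},
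$|D^3\tr\psi|\le2\tr W^3\le2(\tr W^2)^{3/2}=2(D^2\tr\psi)^{3/2}$. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:all}}:
Theorem \ref{thm:main} gives the upper bound for $\cP(\mu)$, $\cO(\mu)$ and the unit ball of $\kappa_\lambda^\circ$. Parts (c), (d) and (a) of Proposition \ref{prop:facts} carry it in turn to the epigraph of $\kappa_\lambda^\circ$, the epigraph of $\kappa_\lambda$ and the unit ball of $\kappa_\lambda$.

For the lower bound, let $K$ be a proper polyhedral cone in $\Re^d$. Take a chain of faces $\{0\}=K_0\subset K_1\subset\cdots\subset K_d=K$ with $\dim K_i=i$, and points $p_i\in\ri K_i$. Let $l_i$ be a linear functional that is nonnegative on $K$ and vanishes there exactly on $K_{i-1}$. For $\epsilon>0$, put $\alpha_i=\epsilon^i$, $z=\sum_i\alpha_ip_i\in{\rm int}\,K$ and $\beta_i=l_i(z)/l_i(p_i)$. The hypotheses of Proposition \ref{prop:facts}(e) hold, and $\alpha_i/\beta_i\to1$ as $\epsilon\to0$. Hence every $\nu$-barrier for $K$ has $\nu\ge d$.

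This covers the two epigraphs in the vector case. By Proposition \ref{prop:facts}(c), barriers for $\cP(\mu)$ and for the two unit balls in $\Re^n$ have $\nu\ge n/800$. Each of the matrix sets has the corresponding vector set as a section through its relative interior, so the same bounds hold for it. \qed

\end{document}
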